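\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\err{\mathrm{err}}
\def\Reg{\mathrm{Reg}}
\def\sign{\mathrm{sign}}
\def\ind#1{\mathbf{1}\{#1\}}

\title{Conformal Control with Arbitrarily Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online conformal prediction when outcomes are reported late, out of
order, or never. The conformal PID theorem of Angelopoulos, Cand\`es and
Tibshirani gives long-run coverage for any scorecaster, provided that each
outcome is seen before the next set is issued. We remove this proviso with no
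loss in the coverage rate, and we determine the smallest quantile regret at
which this can be done. The answer is a functional of the reporting schedule.
One controller, which is not told the schedule, attains it up to a constant
factor on every schedule whose backlog is at most half the coverage budget. No
deterministic controller does better, even if it knows the schedule. For
i.i.d.\ delays $D$, the governing quantity is $\E\sqrt D$, where classical
bounds have $\sqrt{\E D}$, so $\sqrt T$ regret survives some delays with
infinite mean. On an explicit schedule, the usual delayed integrator has regret
of order $T^{3/4}$ and ours has regret of order $T^{1/2}$. The argument also
gives the minimax regret of online convex optimization for every delay
schedule.
\end{abstract}

\section{Introduction}

Deployed forecasters often issue many predictions before they learn how the
first one turned out. Forecasts look several steps ahead, reports are filed
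late, and the length of the wait can depend on the outcome. A method that
calibrates prediction sets by reacting to its errors must then act while some
of those errors are still hidden.

We work in the adversarial model of \cite{gibbs2021,act2023}. In round $t$ we
see a covariate $x_t$ and issue the set $\cC_t=\{y:s_t(x_t,y)\le q_t\}$, where
$s_t$ is a real-valued score function. The threshold is $q_t=\hat q_t+u_t$. Here
$\hat q_t\in\R$ comes from an arbitrary \emph{scorecaster}, and a
\emph{controller} chooses the offset $u_t\in[-\infty,\infty]$. The offsets
$\pm\infty$ give the full and the empty set, which we call \emph{trivial}. For
the response $y_t$ and a level $\alpha\in(0,1)$, write
\[
z_t=s_t(x_t,y_t)-\hat q_t,\qquad \err_t=\ind{z_t>u_t},\qquad
g_t=\err_t-\alpha,\qquad E_T=\sum_{t=1}^T g_t .
\]
A \emph{budget} is a nondecreasing function $H\ge1$. The coverage goal is
\begin{equation}
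\label{eq:budget}
|E_T|\le H(T)\quad\text{for all }T,
\end{equation}
which implies long-run coverage, $E_T/T\to0$, when $H$ is sublinear.
Angelopoulos, Cand\`es and Tibshirani \cite[Theorem 1 and Proposition
2]{act2023} take $u_{t+1}=r_t(E_t)$, where the integrator $r_t$ saturates once
$|E_t|\ge ch(t)$, for a nonnegative, nondecreasing, sublinear $h$. They prove
\eqref{eq:budget} with $H=ch+1$. Their update needs $\err_t$ before round
$t+1$, so the theorem does not cover, for example, the 4-week-ahead forecasts in
the same paper.

We let the outcome of round $t$ be reported at the end of round
$\tau_t\in\{t,t+1,\dots,\infty\}$. The \emph{schedule} $(\tau_t)$ is arbitrary
and is not announced. The pending rounds and the \emph{backlog} at time $s$ are
\[
\cP_s=\{t\le s:\tau_t\ge s\},\qquad m_s=|\cP_s|,\qquad
\bar m_T=\max_{s\le T}m_s .
\]
Immediate feedback is the case $m_s\equiv1$.

Trivial sets can meet \eqref{eq:budget} with no feedback at all, so we must also
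ask how much of the scorecaster's accuracy is lost. Fix a scale $0<b<\infty$.
Let $\rho(z)=\max\{(1-\alpha)z,-\alpha z\}$ be the quantile loss, and let
$\bar u_t$ be $u_t$ clipped to $[-b,b]$. The regret to the best constant shift
of the scorecaster is
\[
\Reg_T=\max_{|\theta|\le b}\;\sum_{t=1}^T
\big[\rho(z_t-\bar u_t)-\rho(z_t-\theta)\big].
\]
In the bounded case of \cite{act2023} we have $|z_t|\le b$. Clipping then
charges a trivial set as a threshold at the edge of the range of the residuals.
Our aim is to meet \eqref{eq:budget} with the least regret that the realized
schedule permits. We call our method \emph{balanced conformal control}.

\subsection{Peek at results: methods}

For a horizon $T$, let $I_t=\{t,\dots,\tau_t\wedge T\}$ be the times at which
round $t$ is pending. For weights $a_t\ge0$, define the \emph{delay functional}
\begin{equation}
\label{eq:gamma}
\Gamma_T(a)=\max_{\lambda}\;\sum_{t=1}^T a_t\sqrt{\lambda(I_t)},
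\end{equation}
where $\lambda$ ranges over probability distributions on $\{1,\dots,T\}$. We
need two of its values:
\[
\Gamma_T=\Gamma_T(1)\qquad\text{and}\qquad\Lambda_T=\Gamma_T(H^{-1/2})^2 .
\]
For a constant budget, $\Lambda_T=\Gamma_T^2/H$. With immediate feedback,
$\Gamma_T=\sqrt T$ and $\Lambda_T=\sum_{t\le T}1/H(t)$.

Call a round \emph{live} if its offset is finite. The error of any other round
is known at once. The \emph{open} rounds and the sum of the known errors at time
$t$ are therefore
\[
\cO_t=\{t\}\cup\{i<t:i\text{ is live and }\tau_i\ge t\},\qquad
K_t=\sum_{i<t,\;i\notin\cO_t}g_i .
\]
The controller works at the scale $L_t=\min\{H(t)/2,\hat\Gamma_t\}$. Here
$\hat\Gamma_t$ is a nondecreasing sequence with
$\Gamma_t\le\hat\Gamma_t\le\sqrt2\,\Gamma_t$, which Section \ref{sec:pricing}
computes online. Each round has three steps.

\begin{enumerate}
\item \emph{Pricing.} The open rounds divide one unit of weight among
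themselves, and a round's share shrinks as it waits. We choose the unique price
$p_t>0$ for which the shares
\begin{equation}
\label{eq:shares}
w_{i,t}=\frac{1}{\sqrt{L_i\,(p_i+\dots+p_t)}},\qquad i\in\cO_t,
\end{equation}
sum to one.

\item \emph{Balancing.} Each round $i$ has its own integrator state $v_i$, fixed
when its set is issued. We choose the new state $v_t$ to solve
\begin{equation}
\label{eq:balance}
\sum_{i\in\cO_t}w_{i,t}\,v_i=K_t .
\end{equation}
Corrections that are already under way thus count against the known error.

\item \emph{Saturation.} With $\sign(0)=1$, we use the first case that applies:
\begin{equation}
\label{eq:offset}
u_t=\begin{cases}
\sign(K_t)\cdot\infty&\text{if }|\cO_t|>H(t)/2,\\
\sign(v_t)\cdot\infty&\text{if }|v_t|\ge L_t,\\
b\,v_t/L_t&\text{otherwise.}
\end{cases}
\end{equation}
\end{enumerate}

With immediate feedback, \eqref{eq:balance} reads $v_t=E_{t-1}$, and the method
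is a conformal PID controller. Our main result, proved in Section
\ref{sec:methods}, treats all schedules.

\begin{theorem}
\label{thm:main}
Fix $\alpha$, $b$ and a budget $H$. For any real scores, any scorecaster, any
schedule and all $T\ge1$, the iteration \eqref{eq:shares}--\eqref{eq:offset}
satisfies
\begin{align}
\label{eq:main-coverage}
|E_T|&\le\min\{H(T),\,3\Gamma_T\},\\
\label{eq:main-regret}
\Reg_T&\le b\,(33\,\Gamma_T+4\Lambda_T)+2b\,\#\{t\le T:m_t>H(t)/2\}.
\end{align}
Conversely, fix any $T$ and any schedule with $m_t\le H(t)$ for $t\le T$.
Suppose that a deterministic controller, which may know both, has
$|E_t|\le H(t)$ for all $t\le T$ and all residuals in $[-b,b]$. Then on some
such residual sequence,
\begin{equation}
\label{eq:main-lower}
\Reg_T\ge\frac{\kappa^4}{150}\,b\,(\Gamma_T+\Lambda_T),
\end{equation}
where $\kappa>0$ is the standard normal density at its $1-\alpha$ quantile.
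\end{theorem}

Taking $H=ch+1$ in \eqref{eq:main-coverage} gives the coverage bound of
\cite{act2023} under any delays, for bounded or unbounded scores. Whenever
$m_t\le H(t)/2$ for all $t\le T$, the two regret bounds match: \emph{the minimax
regret on that schedule is of order $b(\Gamma_T+\Lambda_T)$}. The last term of
\eqref{eq:main-regret} cannot be dropped in general (Section
\ref{sec:together}). The upper bounds hold pathwise, so the delays may depend on
the outcomes and on our sets. One may also take $H\equiv\infty$, which gives
$|E_T|\le3\Gamma_T$ and $\Reg_T\le33b\,\Gamma_T$ on every schedule.

\subsection{Peek at results: examples}

\paragraph{Heavy-tailed reporting.}
Suppose that the waits $D_t=\tau_t-t+1$ are i.i.d.\ copies of $D$. We show that
\[
\E\,\Gamma_T\asymp\sqrt T\;\E\sqrt{D\wedge T}.
\]
Hence $O(\sqrt T)$ regret, against the worst residuals for the realized
schedule, is attainable in expectation if and only if $\E\sqrt D<\infty$. If
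$\P(D\ge x)\asymp x^{-\gamma}$ with $1/2<\gamma<1$, our expected regret and
cumulative coverage error are both $O(\sqrt T)$. Regret bounds based on the
total delay or the largest backlog give $T^{1-\gamma/2}$.

\paragraph{A few late reports.}
The usual way to handle delay is to feed the integrator the errors reported so
far. We give a schedule in which only a fraction $T^{-1/4}$ of the reports are
late. Every fixed monotone integrator that vanishes at zero and saturates by
$\sqrt T/8$ then has regret at least $bT^{3/4}/4$ on some sequence. Balanced
control meets the budget $\sqrt T/8$ with regret $O(b\sqrt T)$. So the gain
cannot be had by analyzing the usual update more carefully.

\subsection{Related work}

Adversarial long-run coverage originates with \cite{gibbs2021}. Scorecasting,
saturation and the induction that proves coverage come from \cite{act2023}. With
immediate feedback, the relation between coverage and regret is studied in
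\cite{bhatnagar2023,ajt2025,liu2026up}, among others, and we claim no novelty
for that case. Three recent papers \cite{gui2026,liang2026,liu2026price} find
the cost of a hard coverage budget on i.i.d.\ data, also with immediate
feedback. Our lower bound shares their starting point, that the errors of an
ideal forecaster fluctuate more than the budget allows. Proposition
\ref{prop:oracle} extends the enforcement cost of \cite{gui2026} to delayed
feedback.

The closest work concerns a fixed delay. Wang and Hyndman \cite{wang2024} extend
conformal PID control to multi-step forecasts, with a coverage bound that grows
with the forecast horizon. Ding, Gibbs and Tibshirani \cite{ding2025} give
calibration and regret bounds for multi-level quantile tracking with a fixed
delay. Theorem \ref{thm:main} allows unknown, unbounded and out-of-order delays,
and it comes with a lower bound for each schedule.

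In online learning without a coverage constraint, interleaving independent
learners is optimal for a fixed delay \cite{weinberger2002}. For variable delays
$d_t$, the standard regret bounds are $\sqrt{T\bar m_T}$ \cite{joulani2013} and
$(T+\sum_td_t)^{1/2}$ \cite{quanrud2015}. The second can be improved by skipping
the slowest rounds, as was done for bandits in \cite{thune2019,zimmert2020},
with a lower bound for monotone delay sequences in \cite{masoudian2022}.
Proposition \ref{prop:gamma} shows that $\Gamma_T$ never exceeds these bounds.
We know of no earlier characterization that is tight for every schedule.

Several of our tools are borrowed. Accounting for corrections in transit is the
idea behind the Smith predictor \cite{smith1957}. Balancing is a fractional form
of interleaving, in the spirit of the fractional colorings in
\cite{janson2004}. Minimizing a sum of reciprocal shares is a known objective in
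bandwidth allocation \cite{massoulie2002}, and we treat it by the online
primal-dual method \cite{buchbinder2009}. Our potential is that of dual
averaging \cite{nesterov2009}.

\section{Methods}
\label{sec:methods}

We first record some properties of \eqref{eq:gamma}. We then analyze the three
steps of the controller and construct the adversary.

\subsection{The delay functional}

By its definition, $a\mapsto\Gamma_T(a)$ is monotone, subadditive and positively
homogeneous.

\begin{proposition}
\label{prop:gamma}
Let $d_t=|I_t|-1$. The following hold for every schedule.
\begin{enumerate}
\item[(i)] If $a_t=0$ for $t>T'$, where $T'\le T$, then
$\Gamma_T(a)=\Gamma_{T'}(a)$. In particular, $\Gamma_t$ is nondecreasing.
\item[(ii)] $\bar m_T\le\Gamma_T\le\sqrt{T\bar m_T}$.
\item[(iii)] $\Gamma_T\le|S|+(T+2\sum_{t\notin S}d_t)^{1/2}$ for every
$S\subseteq\{1,\dots,T\}$.
\item[(iv)] For $a_t=\Gamma_t^{-1/2}$, we have $\Gamma_T(a)\le4\sqrt{\Gamma_T}$.
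\end{enumerate}
\end{proposition}

\begin{proof}
(i) Moving all mass of $\lambda$ beyond $T'$ to the point $T'$ does not decrease
$\lambda(I_t)$ for any $t\le T'$.

(ii) A point mass at $s$ gives the value $m_s$. The upper bound is
Cauchy--Schwarz, since $\sum_t\lambda(I_t)=\sum_s\lambda_sm_s$.

(iii) Each term of \eqref{eq:gamma} with $t\in S$ is at most one. For $t\notin S$
with $\lambda(I_t)>0$, let $f_t\in\R^T$ be the unit vector proportional to
$(\sqrt{\lambda_s}\,\ind{s\in I_t})_s$. The remaining terms sum to
$\langle\sum_tf_t,\sqrt\lambda\rangle\le\|\sum_tf_t\|$. For $i<j$, the vectors
$f_i$ and $f_j$ are orthogonal unless $j\in I_i$. Hence
$\|\sum_tf_t\|^2\le T+2\sum_{i\notin S}d_i$.

(iv) For $k\ge0$, let $A_k=\{t\le T:4^{-k-1}<\Gamma_t/\Gamma_T\le4^{-k}\}$. On
$A_k$ we have $a_t\le2^{k+1}\Gamma_T^{-1/2}$. Part (i), applied at the last
element of a nonempty $A_k$, gives
$\Gamma_T(\mathbf 1_{A_k})\le4^{-k}\Gamma_T$. By subadditivity,
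$\Gamma_T(a)\le\sum_{k\ge0}2^{1-k}\sqrt{\Gamma_T}$.
\end{proof}

By (ii) and Theorem \ref{thm:main} with $H\equiv\infty$, long-run coverage and
vanishing average regret are jointly attainable on a schedule exactly when
$\bar m_T=o(T)$.

\subsection{Pricing}
\label{sec:pricing}

We will see that a round whose final share is $w$ costs an amount proportional
to $1/w$. The difficulty is to choose the shares without knowing how long each
round will stay open.

We state the rule for general weights $a_i>0$. Suppose that, up to time $T$,
round $i$ is open on an interval $J_i\subseteq I_i$ that starts at $i$, and write
$\cO_t=\{i:t\in J_i\}$. Set $w_{i,t}=a_i/\sqrt{p_i+\dots+p_t}$. As $p_t$ runs
over $(0,\infty)$, the sum $\sum_{i\in\cO_t}w_{i,t}$ decreases continuously and
strictly from $\infty$ to $0$. So a unique $p_t$ makes it equal to one. Each
share $w_{i,t}$ decreases in $t$. Let $w_i$ be its value at the last time in
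$J_i$.

\begin{proposition}
\label{prop:pricing}
The cost $W_T=\sum_{i\le T}a_i^2/w_i$ satisfies $W_T\le2\,\Gamma_T(a)^2$. If
$J_i=I_i$ for all $i$, then also $W_T\ge\Gamma_T(a)^2$.
\end{proposition}

\begin{proof}
Write $p(J)=\sum_{t\in J}p_t$ and $P=\sum_{t\le T}p_t$. Taking $\lambda=p/P$ in
\eqref{eq:gamma} gives
\[
W_T=\sum_ia_i\sqrt{p(J_i)}\le\sqrt P\;\Gamma_T(a).
\]
The shares sum to one at each time, so
\[
P=\sum_tp_t\sum_{i\in\cO_t}w_{i,t}
=\sum_ia_i\sum_{t\in J_i}\frac{p_t}{\sqrt{p_i+\dots+p_t}}
\le2\sum_ia_i\sqrt{p(J_i)}=2W_T .
\]
The inequality telescopes from $(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)$, for
$0\le x<y$. The two displays give the first claim. If $J_i=I_i$, then every
$\lambda$ has
$\sum_iw_i\lambda(I_i)\le\sum_t\lambda_t\sum_{i\in\cO_t}w_{i,t}=1$.
Cauchy--Schwarz now gives $\sum_ia_i\sqrt{\lambda(I_i)}\le\sqrt{W_T}$.
\end{proof}

The controller runs this rule twice. The first run has $a_i=1$ and keeps all
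pending rounds open. Its cost $W_t$ is nondecreasing and is known at the start
of round $t$, so $\hat\Gamma_t=\sqrt{W_t}$ has the properties we required. The
second run is \eqref{eq:shares}, with $a_i=L_i^{-1/2}$. A round thus involves
two monotone scalar equations with at most $m_t$ terms each.

\subsection{Balancing}

Equation \eqref{eq:balance} generalizes interleaving. With $D$ open rounds,
equal shares and a fixed wait, subtracting two consecutive equations gives
$v_t=v_{t-D}+Dg_{t-D}$, which describes $D$ separate integrators. With
decreasing shares, the same subtraction writes the new state as an average, and
convexity does the rest.

Let $\theta_t$ be $bv_t/L_t$ clipped to $[-b,b]$.

\begin{proposition}
\label{prop:balance}
Let $L_t>0$ be nondecreasing, and let $|g_t|\le1$. Under \eqref{eq:shares} and
\eqref{eq:balance}, for all $|\theta|\le b$,
\[
\sum_{t=1}^T(\theta-\theta_t)\,g_t\le
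\frac{L_T\theta^2}{2b}+b\,\Gamma_T(L^{-1/2})^2 .
\]
\end{proposition}

\begin{proof}
Define
\[
\Phi_t(v)=\max_{|\theta|\le b}\Big\{\theta v-\frac{L_t\theta^2}{2b}\Big\},
\qquad \Psi_t=\sum_{i\in\cO_t}w_{i,t}\,\Phi_i(v_i).
\]
Each $\Phi_t$ is convex, $\Phi_t(0)=0$, and $\Phi_{t+1}\le\Phi_t$. The derivative
of $\Phi_t$ is $(b/L_t)$-Lipschitz and equals $\theta_t$ at $v_t$. Thus for
$w>0$,
\begin{equation}
\label{eq:smooth}
w\,\Phi_i(v_i+g_i/w)\le w\,\Phi_i(v_i)+\theta_ig_i+\frac{b}{2L_iw}.
\end{equation}
Let $A=\cO_t\setminus\cO_{t+1}$ be the rounds that close after time $t$, so that
$K_{t+1}=K_t+\sum_{i\in A}g_i$. Subtracting \eqref{eq:balance} at $t$ from
\eqref{eq:balance} at $t+1$ gives
\[
w_{t+1,t+1}\,v_{t+1}
=\sum_{i\in\cO_t\setminus A}(w_{i,t}-w_{i,t+1})\,v_i
+\sum_{i\in A}w_{i,t}\Big(v_i+\frac{g_i}{w_{i,t}}\Big).
\]
The coefficients on the right are nonnegative and sum to $w_{t+1,t+1}$. Apply
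Jensen's inequality to $\Phi_{t+1}$, replace $\Phi_{t+1}$ by the larger $\Phi_i$
in the $i$th term, and use \eqref{eq:smooth}. Since $w_{i,t}=w_i$ for $i\in A$,
we get
\[
\Psi_{t+1}\le\Psi_t+\sum_{i\in A}\Big(\theta_ig_i+\frac{b}{2L_iw_i}\Big).
\]
At the last time we have $E_T=\sum_{i\in\cO_T}w_{i,T}(v_i+g_i/w_{i,T})$. The same
steps bound $\Phi_T(E_T)$ by $\Psi_T$ plus the corresponding sum over $\cO_T$.
As $v_1=0$ and $\Psi_1=0$, summing gives
\[
\theta E_T-\frac{L_T\theta^2}{2b}\le\Phi_T(E_T)
\le\sum_{i=1}^T\theta_ig_i+\frac b2\sum_{i=1}^T\frac1{L_iw_i}.
\]
Proposition \ref{prop:pricing} with $a=L^{-1/2}$ bounds the last sum.
\end{proof}

\subsection{Saturation}

Coverage depends only on when the controller saturates.

\begin{proposition}
\label{prop:coverage}
Let $L_t$ be nondecreasing with $0<L_t\le H(t)/2$, and allow any finite offset
in the third case of \eqref{eq:offset}. Then for any real residuals and any
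schedule, $|E_T|\le\min\{H(T),L_T+\bar m_T\}$ for all $T$.
\end{proposition}

\begin{proof}
Let $B_t$ denote the claimed bound, which is nondecreasing. We use induction,
starting from $E_0=0$. Note that $|E_t-K_t|\le|\cO_t|\le\bar m_t$.

Suppose first that $|\cO_t|\le H(t)/2$, so that $L_t+|\cO_t|\le B_t$. If
$v_t\ge L_t$, then $\err_t=0$ and $E_t<E_{t-1}\le B_t$. Otherwise $v_t<L_t$. The
other open rounds are live, so their states are also below $L_t$. Then
\eqref{eq:balance} gives $K_t<L_t$, and $E_t\le B_t$. The proof that
$E_t\ge-B_t$ is symmetric.

Now suppose that $|\cO_t|>H(t)/2$. If $\cO_t\setminus\{t\}$ is nonempty, its last
element $j$ is live, and $\cO_t\setminus\{t\}\subseteq\cO_j$. Hence
$|\cO_t|\le\lfloor H(t)/2\rfloor+1\le H(t)$, and so $|\cO_t|\le B_t$. If
$K_t\ge0$, then $\err_t=0$ and $-B_t\le K_t-|\cO_t|\le E_t<E_{t-1}\le B_t$. The
case $K_t<0$ is symmetric.
\end{proof}

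\subsection{Correlated errors}
\label{sec:adversary}

An adversary can correlate the errors of rounds that are pending together. The
following construction does this at all time scales at once.

Fix $T$ and weights $a_t>0$, and let $\lambda$ attain \eqref{eq:gamma}. Then
$\lambda(I_t)>0$ for all $t$. Otherwise, mixing in a small fraction $\epsilon$
of the uniform distribution would gain order $\sqrt\epsilon$ and lose
$O(\epsilon)$. Let $\zeta_1,\dots,\zeta_T$ be independent standard normals, and
let $\cF_s=\sigma(\zeta_1,\dots,\zeta_s)$. With $\nu$ the $1-\alpha$ normal
quantile, put
\[
G_t=\sum_{s\in I_t}\sqrt{\frac{\lambda_s}{\lambda(I_t)}}\;\zeta_s,\qquad
\xi_t=\ind{G_t>\nu},\qquad M=\sum_{t=1}^Ta_t(\xi_t-\alpha).
\]
Each $\xi_t$ is Bernoulli($\alpha$). It is independent of $\cF_{t-1}$ and
measurable with respect to $\cF_{\tau_t\wedge T}$.

\begin{proposition}
\label{prop:gauss}
In this construction:
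\begin{enumerate}
\item[(i)] $\E|M|\ge\kappa^2\,\Gamma_T(a)$ and
$\E M^2\ge\kappa^2\,\Gamma_T(a)^2$.
\item[(ii)] Let $a=H^{-1/2}$, where $m_t\le H(t)<\infty$ for $t\le T$. Let
$e_t\in\{0,1\}$ be $\cF_{\tau_t\wedge T}$-measurable, with
$|\sum_{t\le s}(e_t-\alpha)|\le H(s)$ for all $s\le T$. Then
$N=\#\{t\le T:e_t\ne\xi_t\}$ satisfies
\[
\kappa^2\Lambda_T\le16\,\E N+72\,H(T).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The standard normal $Z=\sum_s\sqrt{\lambda_s}\,\zeta_s$ has correlation
$c_t=\sqrt{\lambda(I_t)}$ with $G_t$. So $\E[\xi_tZ]=\kappa c_t$ and
$\E[MZ]=\kappa\Gamma_T(a)$, and Cauchy--Schwarz gives the second claim. Let
$\beta_k$ be the coefficients of $\ind{\cdot>\nu}$ in the orthonormal Hermite
basis, so $\beta_1=\kappa$. By Mehler's formula,
\[
\mathrm{Cov}\big(\xi_t,\ind{Z>\nu}\big)=\sum_{k\ge1}\beta_k^2c_t^k\ge\kappa^2c_t .
\]
Therefore $\E|M|\ge\E[M\,\ind{Z>\nu}]\ge\kappa^2\Gamma_T(a)$.

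(ii) Replace $\tau_t$ by $\tau_t\wedge T$, and define
\[
M_s=\E[M\mid\cF_s]=\sum_{t\le s}a_t\big(\E[\xi_t\mid\cF_s]-\alpha\big),\qquad
R_s=\sum_{t:\,\tau_t\le s}a_t(e_t-\xi_t).
\]
Let $Y_s=M_s+R_s$ and $Y'_s=M_s+R_{s-1}$. We claim that
\begin{equation}
\label{eq:confined}
|Y_s|,\;|Y'_s|\le4\sqrt{H(s)}.
\end{equation}
Both differ from $\sum_{t\le s}a_t(e_t-\alpha)$ only in the terms $t\in\cP_s$,
and by at most $a_t$ in each. Summation by parts gives
\[
\Big|\sum_{t\le s}a_t(e_t-\alpha)\Big|
\le a_sH(s)+\sum_{t<s}(a_t-a_{t+1})H(t)\le2\sqrt{H(s)},
\]
because $(a_t-a_{t+1})H(t)\le\sqrt{H(t+1)}-\sqrt{H(t)}$. If $t$ is the $k$th
oldest element of $\cP_s$, then the $k$ oldest all lie in $\cP_t$, and so
$H(t)\ge m_t\ge k$. Thus
$\sum_{t\in\cP_s}a_t\le\sum_{k\le m_s}k^{-1/2}\le2\sqrt{H(s)}$. This proves
\eqref{eq:confined}.

The variable $Y_{s-1}$ is $\cF_{s-1}$-measurable, and
$Y'_s-Y_{s-1}=M_s-M_{s-1}$. It follows that
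$\E(M_s-M_{s-1})^2=\E(Y'_s)^2-\E Y_{s-1}^2$. Summing over $s$ and using
\eqref{eq:confined},
\begin{equation}
\label{eq:variation}
\E M^2=\E Y_T^2+\sum_{s=1}^T\E\big[(Y'_s)^2-Y_s^2\big]
\le16H(T)+8\,\E\sum_{t=1}^T\sqrt{\frac{H(\tau_t)}{H(t)}}\;|e_t-\xi_t| .
\end{equation}
Rounds with $H(\tau_t)\le4H(t)$ contribute at most $2N$ to the last sum. Group
the other rounds by the integer $k\ge0$ with $2^k\le H(t)<2^{k+1}$. All rounds in
group $k$ are pending at the last time $s\le T$ with $H(s)<2^{k+1}$, so there are
at most $2^{k+1}$ of them. Together the groups contribute at most
\[
\sum_{k:\,2^k\le H(T)}2^{k+1}\sqrt{H(T)/2^k}\le7H(T).
\]
Combining \eqref{eq:variation} with part (i) finishes the proof.
\end{proof}

\subsection{Putting it all together}
\label{sec:together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Coverage.} Proposition \ref{prop:coverage} gives \eqref{eq:main-coverage},
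because $L_T+\bar m_T\le(\sqrt2+1)\Gamma_T$.

\emph{Regret.} For every real $z_t$ and $|\theta|\le b$,
\begin{equation}
\label{eq:linear}
\rho(z_t-\bar u_t)-\rho(z_t-\theta)\le(\theta-\bar u_t)\,g_t .
\end{equation}
In a live round this is the subgradient inequality. In the other rounds it holds
because $u\mapsto\rho(z_t-u)$ has slopes in $[\alpha-1,\alpha]$. We have
$\bar u_t=\theta_t$ except in the first case of \eqref{eq:offset}. That case
requires $m_t>H(t)/2$, and replacing $\bar u_t$ by $\theta_t$ there costs at most
$2b$. Next, $L_t^{-1/2}\le\sqrt2\,H(t)^{-1/2}+\Gamma_t^{-1/2}$, so Proposition
\ref{prop:gamma}(iv) gives
\[
\Gamma_T(L^{-1/2})^2\le\big(\sqrt{2\Lambda_T}+4\sqrt{\Gamma_T}\big)^2
\le4\Lambda_T+32\,\Gamma_T .
\]
Since $L_T/2\le\Gamma_T$, Proposition \ref{prop:balance} yields
\eqref{eq:main-regret}.

\emph{Lower bound.} Take $\hat q_t=0$ and constant covariates. Given a
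deterministic controller and bits $\xi_t$, define the residuals by
\begin{equation}
\label{eq:response}
z_t=b\,(2e_t-1),\qquad
e_t=\begin{cases}
0&\text{if }u_t\ge b,\\
1&\text{if }u_t<-b,\\
\xi_t&\text{otherwise.}
\end{cases}
\end{equation}
Then $\err_t=e_t$, and \eqref{eq:linear} is an equality. Hence
$\Reg_T=Q_T+b|E_T|$, where $Q_T=-\sum_{t\le T}\bar u_tg_t$ is the regret to
$\theta=0$.

Draw the bits as in Section \ref{sec:adversary}. The offset $u_t$ depends only on
residuals with $\tau_i<t$. By induction, $u_t$ is $\cF_{t-1}$-measurable and
$e_t$ is $\cF_{\tau_t\wedge T}$-measurable. In the three cases of
\eqref{eq:response}, $\E[-\bar u_tg_t\mid\cF_{t-1}]$ equals $b\alpha$,
$b(1-\alpha)$ and $0$. In each case this is
$b\,\P(e_t\ne\xi_t\mid\cF_{t-1})$. So $\E Q_T=b\,\E N$, where $N$ counts the
rounds with $e_t\ne\xi_t$.

Let $bR^*$ be the largest value of $\Reg_T$ over residuals in $\{-b,0,b\}$. First
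take $a=1$. Since $N+|E_T|\ge|M|$, Proposition \ref{prop:gauss}(i) gives
\begin{equation}
\label{eq:lower-one}
R^*\ge\kappa^2\,\Gamma_T .
\end{equation}
Next let $T'$ be the last $t\le T$ with $H(t)\le\Gamma_T$. If there is none, put
$T'=0$ and $\Lambda_0=0$. Run the construction with horizon $T'$ and
$a=H^{-1/2}$, and set $z_t=0$ afterwards. The later rounds can only increase the
regret to $\theta=0$. Proposition \ref{prop:gauss}(ii) therefore gives
\begin{equation}
\label{eq:lower-two}
\kappa^2\Lambda_{T'}\le16R^*+72\,\Gamma_T .
\end{equation}
After time $T'$ we have $H(t)^{-1/2}<\Gamma_T^{-1/2}$. Subadditivity and
Proposition \ref{prop:gamma}(i) give
$\sqrt{\Lambda_T}\le\sqrt{\Lambda_{T'}}+\sqrt{\Gamma_T}$. By
\eqref{eq:lower-one} and \eqref{eq:lower-two},
\[
\Gamma_T+\Lambda_T\le3\Gamma_T+2\Lambda_{T'}
\le\frac{35\kappa^2+144}{\kappa^4}\,R^*\le\frac{150}{\kappa^4}\,R^*,
\]
as $\kappa^2\le1/(2\pi)$. This is \eqref{eq:main-lower}.
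\end{proof}

\paragraph{When the backlog exceeds the budget.}
Consider a deterministic controller that meets a constant budget $H$ on all
schedules and all residuals in $[-b,b]$. Suppose that $n$ rounds in $\cP_t$ have
offsets in $[-b,b)$. Changing their residuals moves $E_t$ over a range of length
$n$ and changes no decision up to time $t$. So $n\le2H$.

Now take $z_t\equiv0$. Withhold forever the outcomes of the first
$\lfloor2H\rfloor$ rounds with offsets in $[-b,b)$, and report all other
outcomes at once. Every other round must then have $|\bar u_t|=b$, and
$\Reg_T\ge b\min\{\alpha,1-\alpha\}(T-2H)$. Yet $\Gamma_T\le2H+\sqrt T$ by
Proposition \ref{prop:gamma}(iii), so $\Gamma_T+\Lambda_T=O(\sqrt T)$ when
$H=\sqrt T$. No such controller can satisfy \eqref{eq:main-regret} with its last
term removed.

\section{Examples}

We now prove the two comparisons announced in the introduction.

\subsection{The effect of heavy tails}

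\begin{proposition}
\label{prop:iid}
Let $D_t=\tau_t-t+1$ be i.i.d.\ with values in $\{1,2,\dots,\infty\}$, and let
$\mu_T=\E\sqrt{D_1\wedge T}$. Then
\[
\tfrac23\,\mu_T\sqrt T\le\E\,\Gamma_T\le6\,\mu_T\sqrt T .
\]
\end{proposition}

\begin{proof}
For the lower bound take $\lambda$ uniform. With $j=T-t+1$, we have
$|I_t|=D_t\wedge j\ge(D_t\wedge T)j/T$, and $\sum_{j\le T}\sqrt{j/T}\ge2T/3$.

For the upper bound, put round $t$ in class $j\ge0$ if
$2^{j-1}<D_t\wedge T\le2^j$, and let $\pi_j$ be the probability of this event.
Cut $\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly
shorter. Let $n_B$ count the rounds of class $j$ in block $B$. Their intervals
lie in $B\cup B^+$, where $B^+$ is the next block, if any. For every $\lambda$,
class $j$ contributes at most
\[
\sum_Bn_B\sqrt{\lambda(B\cup B^+)}\le\Big(2\sum_Bn_B^2\Big)^{1/2}
\]
to \eqref{eq:gamma}. Each $n_B$ is binomial, so
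$\E\sum_Bn_B^2\le T(\pi_j+2^j\pi_j^2)$. We also have
$\sqrt{\pi_j}\le2^{j/2}\pi_j+2^{-j/2}/4$ and
$\sum_j2^{j/2}\pi_j\le\sqrt2\,\mu_T$. As $\mu_T\ge1$, Jensen's inequality gives
\[
\E\,\Gamma_T\le\sqrt{2T}\sum_{j\ge0}\big(\sqrt{\pi_j}+2^{j/2}\pi_j\big)
\le\sqrt{2T}\,(2\sqrt2\,\mu_T+1)\le6\,\mu_T\sqrt T. \qedhere
\]
\end{proof}

A fixed forecast horizon $D\le T$ is a special case, with
$\Gamma_T\asymp\sqrt{DT}$. For a constant budget $H\ge2D$, the minimax regret is
then of order $b(\sqrt{DT}+DT/H)$.

\subsection{Delayed integration versus balancing}

Let $k\ge20$ be a multiple of $4$, and set $\alpha=1/2$, $T=k^4$ and $H=k^2/8$.
Cut time into $k^2$ blocks of length $k^2$. The first $k$ rounds of each block are
\emph{slow} and are reported at the end of the block. The others are
\emph{prompt}, with $\tau_t=t$.

\begin{proposition}
\label{prop:separation}
On this schedule, balanced control has $|E_t|\le H$ for all $t$ and
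$\Reg_T\le194\,b\sqrt T$. In contrast, let $r$ be nondecreasing with $r(0)=0$,
$r(H)\ge b$ and $r(-H)<-b$. Then the delayed integrator
$u_t=r\big(\sum_{i:\tau_i<t}g_i\big)$ has $\Reg_T\ge b\,T^{3/4}/4$ on some
residual sequence in $[-b,b]$.
\end{proposition}

\begin{proof}
The prompt rounds contribute at most $\sqrt T$ to \eqref{eq:gamma}. The slow
rounds contribute at most $k\sum_B\sqrt{\lambda(B)}\le k^2$, where $B$ runs over
the blocks. So $\Gamma_T\le2k^2$ and $\Lambda_T\le32k^2$. Also
$m_t\le k+1\le H/2$. Theorem \ref{thm:main} gives the first claim.

For the second, let $K\in\frac12\mathbb Z$ denote the reported sum. Let $K^+$ be
the least point of this lattice with $r\ge b$, and $K^-$ the greatest with
$r<-b$. Then $-H\le K^-<0<K^+\le H$. Use \eqref{eq:response} with $\xi_t=1$ in odd
blocks and $\xi_t=0$ in even blocks.

Suppose that an odd block starts with $-H-k/2\le K\le0$, as the first one does.
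All its slow rounds are errors. The prompt rounds raise $K$ to $K^+$ within
$4H+k\le k^2-k$ steps, and then keep it in $\{K^+-1/2,K^+\}$. The slow reports add
$k/2$, so the next block starts with $K^+\le K\le H+k/2$. By the symmetric
argument, the block after that starts with $-H-k/2\le K\le K^-$. Thus every slow
round after the first block is saturated, and adds $b/2$ to the regret against
$\theta=0$. The slow rounds of the first block add zero.

Let $\Phi(K)=\int_0^K\bar r$, where $\bar r$ is $r$ clipped to $[-b,b]$. By
convexity, a prompt round adds $-\bar r(K)g_t\ge\Phi(K)-\Phi(K+g_t)$ to the
regret. The slow reports move $K$ away from zero, so they do not decrease $\Phi$.
The prompt rounds therefore add at least $-b(H+k/2)$ in total. Hence
$\Reg_T\ge\frac b2(k^3-k)-b(H+k/2)\ge bk^3/4$.
\end{proof}

\section{Discussion}

The coverage guarantee of conformal PID control survives arbitrary delays, and
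the functional \eqref{eq:gamma} determines its cost whenever the backlog is at
most half the budget. We have not optimized the constants, and the one in the
lower bound depends on $\alpha$. The bound \eqref{eq:main-lower} concerns
deterministic controllers. It is also a worst case over the residuals, so less
regret may be possible if delays are known to be independent of outcomes. We
have not tested the method on data.

We close with two extensions, proved in Appendix \ref{app:extensions}. The first
measures cost by conditional coverage, as in \cite{gui2026}. Let the data be
random, and let $\alpha_t$ be the probability that $\err_t=1$ given the
information available when $\cC_t$ is issued. Call the scorecaster \emph{exact}
if the probability that $z_t>0$, given the same information, is $\alpha$.

\begin{proposition}
\label{prop:oracle}
Fix $T$, a finite budget, and a schedule with $m_t\le H(t)/2$ for $t\le T$. Run
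balanced control with $L_t=H(t)/2$, and with $u_t=0$ in the third case of
\eqref{eq:offset}. This meets \eqref{eq:budget} on all data. If the scorecaster
is exact, then
\[
\sum_{t=1}^T\E|\alpha_t-\alpha|\le2\Lambda_T .
\]
Conversely, there are Gaussian residuals with an exact scorecaster on which this
sum is at least $(\kappa^2\Lambda_T-72H(T))/16$ for every controller, randomized
or not, that meets \eqref{eq:budget}.
\end{proposition}

With immediate feedback and $H(t)\asymp t^{1-\beta}$ for $1/2<\beta\le1$, both
bounds are of order $T^\beta$, the rate found in \cite{gui2026}.

The second extension is to online convex optimization. Let $\Theta\subseteq\R^n$
be closed and convex, contain the origin, and lie in the Euclidean ball of radius
$b$ about the origin. In round $t$ a learner plays $\theta_t\in\Theta$ and incurs
a convex loss. At the end of round $\tau_t$ it receives a subgradient of that
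loss at $\theta_t$, of norm at most one.

\begin{proposition}
\label{prop:oco}
There is a learner, knowing neither $T$ nor the schedule, whose regret to every
point of $\Theta$ is at most $17\,b\,\Gamma_T$, for all $T$ and all schedules. If
$\Theta$ is the whole ball, then on every schedule every learner, randomized or
not, has worst-case expected regret at least $b\,\Gamma_T/\pi$.
\end{proposition}

It would be interesting to know whether a similar functional governs
group-conditional coverage under delay, or the squared conditional coverage error
studied in \cite{liang2026}.

\begin{thebibliography}{99}

\bibitem[ACT23]{act2023}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani.
Conformal PID control for time series prediction. arXiv:2307.16895, 2023.

\bibitem[AJT25]{ajt2025}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani.
Gradient equilibrium in online learning: Theory and applications.
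arXiv:2501.08330, 2025.

\bibitem[BN09]{buchbinder2009}
N.~Buchbinder and J.~Naor.
The design of competitive online algorithms via a primal-dual approach.
\emph{Foundations and Trends in Theoretical Computer Science}, 2009.

\bibitem[BWXB23]{bhatnagar2023}
A.~Bhatnagar, H.~Wang, C.~Xiong, and Y.~Bai.
Improved online conformal prediction via strongly adaptive online learning.
\emph{ICML}, 2023.

\bibitem[DGT25]{ding2025}
T.~Ding, I.~Gibbs, and R.~J. Tibshirani.
Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.

\bibitem[GBM26]{gui2026}
Y.~Gui, R.~F. Barber, and C.~Ma.
The cost of enforcing long-run coverage: a phase transition in online conformal
prediction. arXiv:2611.21542, 2026.

\bibitem[GC21]{gibbs2021}
I.~Gibbs and E.~J. Cand\`es.
Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.

\bibitem[Jan04]{janson2004}
S.~Janson.
Large deviations for sums of partly dependent random variables.
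\emph{Random Structures and Algorithms}, 2004.

\bibitem[JGS13]{joulani2013}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning under delayed feedback. \emph{ICML}, 2013.

\bibitem[LDO26]{liu2026up}
T.~Liu, E.~Dobriban, and F.~Orabona.
Online conformal prediction via universal portfolio algorithms.
arXiv:2602.03168, 2026.

\bibitem[Liu26]{liu2026price}
M.~Liu.
The price of hard coverage constraints in online conformal prediction.
arXiv:2611.22646, 2026.

\bibitem[LRC26]{liang2026}
J.~Liang, Z.~Ren, and Y.~Chen.
Tradeoff between long-term and training-conditional coverage in online conformal
prediction. arXiv:2612.42565, 2026.

\bibitem[MR02]{massoulie2002}
L.~Massouli\'e and J.~Roberts.
Bandwidth sharing: objectives and algorithms.
\emph{IEEE/ACM Transactions on Networking}, 2002.

\bibitem[MZS22]{masoudian2022}
S.~Masoudian, J.~Zimmert, and Y.~Seldin.
A best-of-both-worlds algorithm for bandits with delayed feedback.
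\emph{NeurIPS}, 2022.

\bibitem[Nes09]{nesterov2009}
Y.~Nesterov.
Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming}, 2009.

\bibitem[QK15]{quanrud2015}
K.~Quanrud and D.~Khashabi.
Online learning with adversarial delays. \emph{NeurIPS}, 2015.

\bibitem[Smi57]{smith1957}
O.~J.~M. Smith.
Closer control of loops with dead time.
\emph{Chemical Engineering Progress}, 1957.

\bibitem[TCS19]{thune2019}
T.~S. Thune, N.~Cesa-Bianchi, and Y.~Seldin.
Nonstochastic multiarmed bandits with unrestricted delays. \emph{NeurIPS}, 2019.

\bibitem[WH24]{wang2024}
X.~Wang and R.~J. Hyndman.
Online conformal inference for multi-step time series forecasting.
arXiv:2410.13115, 2024.

\bibitem[WO02]{weinberger2002}
M.~J. Weinberger and E.~Ordentlich.
On delayed prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 2002.

\bibitem[ZS20]{zimmert2020}
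J.~Zimmert and Y.~Seldin.
An optimal algorithm for adversarial bandits with arbitrary delays.
\emph{AISTATS}, 2020.

\end{thebibliography}

\appendix

\section{Proofs of the extensions}
\label{app:extensions}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Proposition \ref{prop:coverage} gives \eqref{eq:budget}. Proposition
\ref{prop:balance} does not depend on the offsets used, and with $\theta=0$ it
gives $-\sum_{t\le T}\theta_tg_t\le2b\Lambda_T$. The first case of
\eqref{eq:offset} does not occur up to time $T$. In a live round, $\theta_t$ is
known when the set is issued and $\alpha_t=\alpha$, so $\theta_tg_t$ has
conditional mean zero. In a saturated round, $-\theta_tg_t=b|\alpha_t-\alpha|$.
Taking expectations proves the upper bound.

For the converse, use Section \ref{sec:adversary} with $a=H^{-1/2}$, and let
$z_t=G_t-\nu$. Condition on the controller's independent random seed. The
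residuals reported before round $t$ are $\cF_{t-1}$-measurable, so the
scorecaster is exact and $\err_t$ is $\cF_{\tau_t\wedge T}$-measurable. Given the
available information, the events $\{z_t>u_t\}$ and $\{z_t>0\}$ are nested.
Hence $\P(\err_t\ne\xi_t)=\E|\alpha_t-\alpha|$. Now apply Proposition
\ref{prop:gauss}(ii) with $e_t=\err_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oco}]
Let $g_t$ be the negative of the subgradient. Use \eqref{eq:shares} and
\eqref{eq:balance} with $\cO_t=\cP_t$, $L_t=\hat\Gamma_t$ and states
$v_t\in\R^n$. Play the projection $\theta_t$ of $bv_t/L_t$ onto $\Theta$. The
function
\[
\Phi_t(v)=\max_{\theta\in\Theta}
\Big\{\langle\theta,v\rangle-\frac{L_t\|\theta\|^2}{2b}\Big\}
\]
is convex, vanishes at zero, and is nonincreasing in $t$. Its gradient is the
projection of $bv/L_t$ onto $\Theta$, which is $(b/L_t)$-Lipschitz. The proof of
Proposition \ref{prop:balance} therefore applies with inner products in place of
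products. By convexity of the losses and Proposition \ref{prop:gamma}(iv), the
regret to $\theta\in\Theta$ is at most
\[
\sum_{t=1}^T\langle\theta-\theta_t,g_t\rangle
\le\frac{bL_T}{2}+16\,b\,\Gamma_T\le17\,b\,\Gamma_T .
\]
For the lower bound, use Section \ref{sec:adversary} with $a=1$ and $\alpha=1/2$,
so that $\kappa^2=1/(2\pi)$. Fix a unit vector $f$, and let the loss in round $t$
be $\theta\mapsto-(2\xi_t-1)\langle\theta,f\rangle$. Since $\xi_t$ is independent
of $\theta_t$, the learner's expected loss is zero. The best point of the ball
has total loss $-2b|M|$. By Proposition \ref{prop:gauss}(i), the expected regret
is at least $2b\kappa^2\Gamma_T=b\,\Gamma_T/\pi$.
\end{proof}

\end{document}
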